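# The Cost of Near-Best Anisotropic Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a fixed master tree, a near-best adaptive partition with $N$ cells can be found from $O(N)$ local approximation errors. We ask how many local errors are needed when the direction of each dyadic split must be chosen as well, with at most $L$ splits per direction. We construct an algorithm that comes within a factor $1+\varepsilon$ of the optimum, in both error and size, from $N2^{O(L/\log L)}$ local errors. It works in every fixed dimension, for every polynomial degree and every measure. We prove that no deterministic algorithm does better, even in the plane and even if $1+\varepsilon$ is replaced by an arbitrarily large constant. For $L\sim\log N$ the complexity is therefore $N^{1+\Theta(1/\log\log N)}$. The obstruction comes from the unknown marginal measure. When the marginal is known, $O(L^{d+1}N)$ local least squares problems determine a partition that is optimal up to an absolute constant.

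**Key Words:** Piecewise polynomial approximation, anisotropic partitions, CART, near-best tree approximation, complexity bounds

**AMS Subject Classification:** 41A25, 65Y20, 68W25, 62G08

## 1 Introduction

Adaptive partitioning is attractive because it places degrees of freedom only where they are needed. Much of this gain is lost if finding the partition costs as much as resolving the whole domain on the finest scale. We study this search cost for partitions whose cells may be halved in any coordinate direction.

Our setting is that of Binev, Cohen, Dahmen and DeVore [2, §3.2.2]. Let $\rho_X$ be a Borel probability measure on $X=[0,1)^d$, $d\ge2$, and let $f\in L_2(X,\rho_X)$. In learning theory these are the marginal and the regression function of an unknown distribution. We write $\|\cdot\|$ for the norm of $L_2(X,\rho_X)$.

Fix a maximal resolution $L\ge 2$. A *cell* $I$ is a product of dyadic intervals of lengths $2^{-\ell_i(I)}$, with *levels* $0\le \ell_i(I)\le L$. If $\ell_i(I)<L$, a *split* in direction $i$ replaces $I$ by its halves $I_i^0,I_i^1$. A partition of a cell is *admissible* if it arises from successive splits. With $\Pi_K$ the polynomials of degree at most $K$, put

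$$e_I:=\min_{p\in\Pi_K}\int_I(f-p)^2\,d\rho_X,\qquad E(\Lambda):=\sum_{I\in\Lambda}e_I, \tag{1.1}$$

and let $p_I$ be a minimizing polynomial. These local errors are subadditive:

$$e_{I_i^0}+e_{I_i^1}\le e_I. \tag{1.2}$$

It is observed in [2, §3.2.2] that exact optimization over admissible partitions appears to call for all the $e_I$, whose number is of order $2^{dL}$. In [2, §5.2] the authors turn to the near-best algorithm of [3], whose cost is proportional to the size of its output, but which is confined to one prescribed refinement rule. Putting the two side by side suggests the following question.

*How many local errors must be computed to find a near-best anisotropic partition?*

In § 2 we make the question precise and state the answer. In § 3 we discuss earlier work. § 4 contains the algorithm, the matching lower bound, and the improvement that is possible when $\rho_X$ is known. We close in § 5 with some open problems.

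Logarithms are to base 2. Constants implicit in $\lesssim$ and $\sim$ depend only on $d$ and $K$.

## 2 Criteria of Efficiency

An *evaluation* at a cell $I$ returns the data of the local least squares problem, that is, the moments

$$\int_I x^\nu f^q\,d\rho_X,\qquad q=0,1,2,\quad |\nu|\le(2-q)K. \tag{2.1}$$

These determine $e_I$ and $p_I$. An algorithm learns about $f$ and $\rho_X$ only through evaluations, at cells which it may choose adaptively and in any order.

Given a tolerance $\theta>0$, the benchmark is

$$N(\theta):=\min\{\#\Lambda:\ \Lambda\text{ an admissible partition of }X,\ E(\Lambda)\le\theta\}, \tag{2.2}$$

which we always assume to be finite. An algorithm is *$C$-near-best* if, for all $f$, $\rho_X$ and $\theta$, it returns an admissible $\Lambda$ with

$$E(\Lambda)\le C\theta,\qquad \#\Lambda\le CN(\theta). \tag{2.3}$$

It has *overhead* $A$ if it never uses more than $AN(\theta)$ evaluations. Let $A(C,L)$ be the infimum of the overheads of deterministic $C$-near-best algorithms.

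**Theorem 2.1** *Let $0<\varepsilon\le1$. There are positive constants $c_0,c_1,c_2,L_0$, depending only on $d,K,\varepsilon$, such that*

$$c_1\frac{L}{\log(CL)}\le\log A(C,L)\le c_2\frac{L}{\log(CL)} \tag{2.4}$$

*whenever $L\ge L_0$ and $1+\varepsilon\le C\le2^{c_0\sqrt L}$.*

For fixed $C>1$ the overhead thus exceeds every power of $L$, but is smaller than every positive power of the number of cells. The order of its exponent is the same for $C=1+\varepsilon$ as for $C=L^{100}$.

## 3 Some Known Results on Optimal Partitions

### 3.1 A Fixed Master Tree

When each cell can be refined in only one way, the algorithm of Binev and DeVore [3] is near-best with bounded overhead. In Binev's version [1] for binary trees, the partition with $N$ cells has an error at most $N/(N-n+1)$ times the least error attainable with $n\le N$ cells. Only subadditivity is needed. There are extensions to $hp$-approximation [1] and to conforming meshes [4]. In all these results the geometric master tree is given in advance.

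### 3.2 Competing Splits

Optimal anisotropic partitions are computed by dynamic programming over all cells, as in Donoho's dyadic CART [8]. For an empirical measure with $m$ atoms one may restrict attention to the at most $m(L+1)^d$ occupied cells [6]. Neither count reflects the size of the optimal partition. Greedy choices of direction are cheaper, but their known optimality properties concern classes of functions, see [7].

Related questions arise for decision trees on the Boolean cube, where the dimension is the large parameter. The recursive search with a budget in § 4.1 is in the spirit of Ehrenfeucht and Haussler [9]. Blanc, Lange, Qiao and Tan [5] prune an optimal tree into a small family and then optimize over that family. We follow this general plan in § 4.2. Their pruning uses influences under the uniform measure, and ours requires a different criterion. We know of no earlier bound of either type in (2.4).

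Some slack in (2.3) is indispensable, as suspected in [2].

**Remark 3.1** Let $K=0$, let $\rho_X$ be Lebesgue measure, and write $x_i[j]$ for the $j$-th binary digit of $x_i$. For a dyadic cube $Q$ of level $L-1$, let $f=(-1)^{x_1[L]+\dots+x_d[L]}$ on $Q$ and $f=(-1)^{x_1[L+1]}$ elsewhere. Then $f$ has mean zero on every cell except the $2^d$ finest cells in $Q$. The tolerance $\theta=1-|Q|$ is met exactly by the partitions that contain these cells, so $N(\theta)\le d(L-1)+2^d$. A partition of that size resolves at most $L$ such cubes. Hence an algorithm with $C=1$ needs at least $2^{d(L-1)}-L$ evaluations for some $Q$.

## 4 Near-Best Anisotropic Partitioning

The algorithms in §§ 4.1 and 4.2 use only the numbers $e_I$ and property (1.2). For a parameter $\mu>0$ we introduce the integer costs

$$\gamma(I):=1+\lfloor e_I/\mu\rfloor,\qquad\gamma(\Lambda):=\sum_{I\in\Lambda}\gamma(I).$$

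They satisfy

$$\max\{\#\Lambda,\ E(\Lambda)/\mu\}\le\gamma(\Lambda)\le\#\Lambda+E(\Lambda)/\mu. \tag{4.1}$$

### 4.1 A Coarse Algorithm

We first reduce the number of decisions by performing $b$ splits at a time. For an integer $b\ge1$ set

$$B:=2^{db},\qquad D:=d\lceil L/b\rceil.$$

A level is *aligned* if it equals $L$ or is a multiple of $b$. A *block* is a cell all of whose levels are aligned. For a block $Q$ with $\ell_i(Q)<L$, let $\mathcal C_i(Q)$ consist of the at most $2^b$ blocks obtained by refining direction $i$ to the next aligned level. Define recursively

$$W(Q):=\min\Big\{\gamma(Q),\ \min_{i:\ \ell_i(Q)<L}W_i(Q)\Big\},\qquad W_i(Q):=\sum_{Q'\in\mathcal C_i(Q)}W(Q'). \tag{4.2}$$

The recursion has depth at most $D$. For blocks we have

$$Q'\subset Q\quad\Longrightarrow\quad W(Q')\le W(Q). \tag{4.3}$$

This is clear if $W(Q)=\gamma(Q)$. If $W(Q)=W_i(Q)$, then either $Q'$ lies in one member of $\mathcal C_i(Q)$, or the members of $\mathcal C_i(Q')$ lie in distinct members of $\mathcal C_i(Q)$. In both cases (4.3) follows by induction from fine to coarse.

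For any cell $I$, let $\mathcal B(I)$ be the partition of $I$ into blocks obtained by rounding each level up to an aligned one. Then $\#\mathcal B(I)\le B$, and a given block belongs to $\mathcal B(I)$ for at most $b^d$ cells $I$. The quantity

$$V(I):=\sum_{Q\in\mathcal B(I)}W(Q) \tag{4.4}$$

is the cost $\gamma(\Lambda_I)$ of an admissible partition $\Lambda_I$ of $I$. We call

$$\delta_i(I):=V(I_i^0)+V(I_i^1)-V(I)$$

the *defect* of a split, and we call the split *opening* if $\ell_i(I)$ is aligned.

**Lemma 4.1** *A split that is not opening has defect zero. For an opening split,*

$$\delta_i(I)=\sum_{Q\in\mathcal B(I)}\big(W_i(Q)-W(Q)\big)\ge0. \tag{4.5}$$

*If $\Lambda$ is an admissible partition of $I$, and $\Delta\ge0$ is the sum of the defects of the splits that generate it, then*

$$V(I)+\Delta\le B\gamma(\Lambda). \tag{4.6}$$

**Proof:** The disjoint union of $\mathcal B(I_i^0)$ and $\mathcal B(I_i^1)$ equals $\mathcal B(I)$ if the split is not opening, and $\bigcup_{Q\in\mathcal B(I)}\mathcal C_i(Q)$ otherwise. This proves the first two claims. By (1.2), every cell $I'$ satisfies

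$$V(I')\le\gamma(\mathcal B(I'))\le B+\lfloor e_{I'}/\mu\rfloor\le B\gamma(I').$$

The left side of (4.6) telescopes to $\sum_{I'\in\Lambda}V(I')$, which gives the last claim. □

**Lemma 4.2** *For a block $Q$ and $k\in\mathbb N\cup\{\infty\}$, the number $v=\min\{W(Q),k\}$ can be computed with at most $(5d)^Dv$ evaluations. If $v<k$, the computation also yields $\Lambda_Q$.*

**Proof:** Evaluate $Q$. For $\kappa=\min\{2^j,k\}$, $j=1,2,\dots$, compute $\min\{W(Q),\kappa\}$, and stop when this is less than $\kappa$ or when $\kappa=k$. To obtain $\min\{W_i(Q),\kappa\}$, start with $\sigma=0$ and run through $Q'\in\mathcal C_i(Q)$ as long as $\sigma<\kappa$. For each $Q'$, add to $\sigma$ the recursively computed number $\min\{W(Q'),\kappa-\sigma\}$.

For given $i$ and $\kappa$, the values returned by the recursive calls add up to at most $\kappa$. Every $\kappa$ except the last is a power of two not exceeding $v$, and the last is at most $2v$. So the values of $\kappa$ add up to at most $4v$. By induction on the remaining depth $h$ in (4.2), the number of calls, each with one evaluation, is at most $1+4dv(5d)^{h-1}\le(5d)^hv$. □

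**Corollary 4.3** *There is a $4B$-near-best algorithm with overhead $12B(5d)^D$.*

**Proof:** Write $N=N(\theta)$. For $n=1,2,4,\dots$ take $\mu=\theta/n$, and apply Lemma 4.2 to $X$ with $k=2Bn+1$. Return $\Lambda_X$ as soon as $W(X)\le2Bn$. By (4.1) and (4.6), $W(X)\le B(N+n)$, so this happens for some $n<2N$. The output has at most $2Bn$ cells and error at most $2B\theta$. The values of $n$ add up to less than $4N$, which gives the bound on the overhead. □

### 4.2 Reducing the Constant to $1+\varepsilon$

To reach overhead $2^{O(L/\log L)}$ in Corollary 4.3, we must let $B$ be a power of $L$. We shall now remove this loss of accuracy, using $V$ to decide where to search.

**Theorem 4.4** *For $0<\varepsilon\le1$ there is a deterministic $(1+\varepsilon)$-near-best algorithm that uses at most*

$$N(\theta)\,2^{c(L/\log L+\varepsilon^{-2}L^{2/3})},\qquad c=c(d), \tag{4.7}$$

*local errors and further arithmetic operations.*

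Call a split *wasteful* if

$$\delta_i(I)>b^{-d}V(I). \tag{4.8}$$

A *chain* is a sequence of cells that starts at $X$, each cell being a half of its predecessor. Let $\mathcal R_r$ be the set of cells that can be reached by a chain with at most $r$ wasteful splits. The next two lemmas show that $\mathcal R_r$ is small, and that it is sufficient to search there.

**Lemma 4.5** *For every $r\ge0$,*

$$\sum_{I\in\mathcal R_r}V(I)\le b^d(4d)^{D+1}2^{br}\,W(X). \tag{4.9}$$

**Proof:** The *signature* $\omega$ of a chain lists, for each of its opening splits in turn, the direction and whether the split is wasteful. A chain has at most $D$ opening splits, so there are at most $(2d)^{D+1}$ signatures. Let $\mathcal F(\omega)$ be the union of $\mathcal B(I)$ over the end cells $I$ of all chains with signature $\omega$, and put

$$S(\omega):=\sum_{Q\in\mathcal F(\omega)}W(Q).$$

For the empty signature, $S=W(X)$.

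Let $\omega'$ extend $\omega$ by an opening split in direction $i$. Let $\mathcal I$ be the set of end cells of chains with signature $\omega$ at which this extension is possible, and let $\mathcal G:=\bigcup_{I\in\mathcal I}\mathcal B(I)\subset\mathcal F(\omega)$. Splits that are not opening create no new blocks. Hence

$$S(\omega')\le\sum_{Q\in\mathcal G}W_i(Q).$$

By (4.3), this is at most $2^bS(\omega)$. If the new split is not wasteful, we use instead that all terms in (4.5) are nonnegative:

$$S(\omega')\le S(\omega)+\sum_{I\in\mathcal I}\delta_i(I)\le S(\omega)+b^{-d}\sum_{I\in\mathcal I}V(I)\le2S(\omega).$$

The last step holds because each block lies in at most $b^d$ of the sets $\mathcal B(I)$.

Thus $S(\omega)\le2^{D+br}W(X)$ whenever $\omega$ has at most $r$ wasteful entries. The sum of $V(I)$ over the end cells of chains with signature $\omega$ is at most $b^dS(\omega)$. Summing over signatures proves (4.9). □

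A *candidate* is a partition of $X$ obtained in two steps. First perform splits that produce only cells of $\mathcal R_r$. Then replace some of the resulting cells $I$ by $\Lambda_I$.

**Lemma 4.6** *Let $0<\alpha<1$, and let $r\ge B^2b^d\alpha^{-2}$ be an integer. For every admissible partition $\Lambda$ of $X$ there is a candidate $\Lambda'$ with*

$$\#\Lambda'\le\#\Lambda+2\alpha\gamma(\Lambda),\qquad E(\Lambda')\le E(\Lambda)+2\alpha\mu\gamma(\Lambda). \tag{4.10}$$

**Proof:** Fix a tree of splits that generates $\Lambda$. For a node $I$, let $u(I)$ be the total cost of the cells of $\Lambda$ inside $I$. Descend from $X$, and stop on each branch at the first node $I$ for which one of the following holds:

(i) $I\in\Lambda$;

(ii) $V(I)\le\alpha u(I)$;

(iii) the branch has passed through $r$ wasteful splits.

All visited nodes belong to $\mathcal R_r$. Keep the stopping nodes of type (i), and replace every other stopping node $I$ by $\Lambda_I$. This defines a candidate $\Lambda'$.

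The stopping nodes are disjoint, so the replacements of type (ii) have total cost at most $\alpha\gamma(\Lambda)$.

Let $\mathcal M$ be the set of stopping nodes of type (iii). Let $\mathcal W$ be the set of nodes at which the descent continued through a wasteful split. At $I\in\mathcal W$ condition (ii) failed, so the defect of that split exceeds $\alpha b^{-d}u(I)$. Each member of $\mathcal M$ has $r$ ancestors in $\mathcal W$. Using (4.6) for the sum of the defects, we obtain

$$r\sum_{I\in\mathcal M}u(I)\le\sum_{I\in\mathcal W}u(I)\le\alpha^{-1}b^dB\gamma(\Lambda).$$

Since also $V(I)\le Bu(I)$ by (4.6), the replacements of type (iii) cost at most

$$\frac{B^2b^d}{\alpha r}\gamma(\Lambda)\le\alpha\gamma(\Lambda).$$

Now (4.10) follows from (4.1). □

We fix the parameters as

$$b:=\max\Big\{1,\Big\lfloor\frac{\log L}{4d}\Big\rfloor\Big\},\qquad\alpha:=\frac{\varepsilon}{40},\qquad r:=\lceil B^2b^d\alpha^{-2}\rceil. \tag{4.11}$$

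To optimize over candidates we use dynamic programming with the rounding familiar from knapsack problems [10]. Proceeding from fine to coarse, attach a list of partitions to each $I\in\mathcal R_r$. It contains $\{I\}$ and $\Lambda_I$, and, for each split with both halves in $\mathcal R_r$, all unions of one entry from each of the two lists. Among entries whose cardinalities lie in the same interval $[\xi^j,\xi^{j+1})$, where $\xi^{dL+1}=1+\varepsilon/2$, retain only one of least error. An entry is stored as its cardinality, its error and pointers.

The lists have length $\lesssim L^2/\varepsilon$. Each generation loses at most a factor $\xi$ in cardinality. So every candidate is matched in the list of $X$ by a partition with no larger error and at most $1+\varepsilon/2$ times as many cells.

**Algorithm:** *Given $\theta$, for $n=1,2,4,\dots$ set $\mu=\theta/n$, and*

- *test whether $W(X)\le2Bn$, and pass to the next $n$ if not;*
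- *determine $\mathcal R_r$ from coarse to fine, recording for each cell the least number of wasteful splits needed to reach it;*
- *form the lists, and take a smallest partition in the list of $X$ with error at most $(1+\varepsilon)\theta$;*
- *if it exists and has at most $n$ cells, return it, and otherwise pass to the next $n$.*

**Proof of Theorem 4.4:** Let $\Lambda^*$ attain $N=N(\theta)$, and suppose that $N\le n<4N$. Then $\gamma(\Lambda^*)\le N+n\le\min\{2n,5N\}$, so the first test is passed. Lemma 4.6 gives a candidate with at most $(1+\varepsilon/4)N$ cells and error at most $(1+\varepsilon/10)\theta$. The third step therefore finds a partition with at most

$$(1+\varepsilon/2)(1+\varepsilon/4)N\le(1+\varepsilon)N$$

cells. In particular, the algorithm stops no later than the first $n\ge2N$, which is less than $4N$. If it stops at some $n<N$, its output has fewer than $N$ cells. Thus (2.3) holds with $C=1+\varepsilon$ in all cases.

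For each $n$, the first test costs at most $(5d)^D(2Bn+1)$ evaluations. After that we need $e_I$ on $\mathcal R_r$, and $V(I)$ and $\Lambda_I$ on $\mathcal R_{r+1}$. Since $V\ge1$, Lemmas 4.2 and 4.5 bound the number of these evaluations by

$$2(5d)^D\,b^d(4d)^{D+1}2^{b(r+1)}\cdot2Bn.$$

By (4.11) we have $D\lesssim L/\log L$, $B\lesssim L^{1/4}$ and

$$b(r+1)\lesssim\varepsilon^{-2}L^{1/2}(\log L)^{d+1}\lesssim\varepsilon^{-2}L^{2/3},$$

with constants depending only on $d$. Summing over $n<4N$ gives (4.7). The remaining operations contribute a factor polynomial in $L/\varepsilon$, which is absorbed by enlarging $c$. □

**Remark 4.7** Consider the penalized functional $\phi(\Lambda)=E(\Lambda)+\mu\#\Lambda$ of [2], with $\mu$ given. Since $\mu\gamma(\Lambda)\le\phi(\Lambda)$, Lemma 4.6 shows that the list of $X$ contains a partition that minimizes $\phi$ within a factor $1+\varepsilon$. The cost is (4.7) with $N(\theta)$ replaced by $\mu^{-1}\min\phi$.

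### 4.3 An Obstruction to Linear Cost

**Theorem 4.8** *There are $c_0,c_1,L_0>0$, depending only on $K$, with the following property. For $L\ge L_0$ and $1\le C\le2^{c_0\sqrt L}$ there exist a function $f$ with values in $\{0,1\}$, an absolutely continuous measure $\rho_X$, and a tolerance $\theta$ with $\log N(\theta)\sim L$, on which every deterministic $C$-near-best algorithm makes at least*

$$N(\theta)\,2^{c_1L/\log(CL)} \tag{4.12}$$

*evaluations. This remains true if $f$ is revealed to the algorithm.*

The construction has $J$ stages. At each stage one can dispose cheaply of either a family of columns or a family of rows. Doing so cuts the other family into many pieces, an effect known from binary space partitions [11]. The $2^J$ sequences of choices lead to disjoint collections of small cells, and a saving may be hidden in any one of them.

Set

$$t:=2K+1,\qquad g:=\lceil\log C\rceil+2t+2,\qquad a:=g+\lceil\log L\rceil+1,\qquad J:=\Big\lfloor\frac L{3a}\Big\rfloor,$$

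and let $G:=2^g$ and $k:=2^a$. Then

$$k\ge2JG,\qquad G\ge4^{t+1}C. \tag{4.13}$$

Taking $c_0\le1$ small and $L_0$ large ensures that $J\ge L/(6a)$ and $J\ge4g+2$. We single out the digit positions

$$q_j:=j(a+1),\qquad s_j:=q_J+a(J-j)+g,\qquad j=1,\dots,J,$$

and put $q_0:=0$. They satisfy $q_J+t<s_J<\dots<s_1\le L$. For $i=1,2$ we call $x_i[q_j]$ a *flag*, and $x_i[q_J+1],\dots,x_i[q_J+t]$ the *test digits*.

Choose $v\in\{0,1\}$ and $\tau\in\{1,2\}^J$ uniformly and independently. Let $\rho_0$ be the law of the point $x$ with

$$x_{\tau_j}[q_j]=1,\qquad x_{3-\tau_j}[q_j]=0,\qquad x_{\tau_j}[s_j]=v,\qquad j=1,\dots,J, \tag{4.14}$$

all other digits of all coordinates being independent fair bits. Define $f(x):=x_1[s_1]$ if $x_1[q_1]=1$, and $f(x):=x_2[s_1]$ otherwise. Then $f=v$ almost surely. Consequently, $\rho_0$-almost everywhere,

$$x_i[q_j]=1\quad\Longrightarrow\quad f(x)=x_i[s_j],\qquad i=1,2. \tag{4.15}$$

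A cell is *pure* for a measure if $f$ is almost everywhere constant on it. Null cells count as pure. Pure cells have $e_I=0$. For $\rho_0$ the converse holds too, because $f$ and the density are constant on the finest cells, and a polynomial cannot equal $0$ and $1$ on two nonempty open sets.

**Lemma 4.9** *Every admissible partition of $X$ into $\rho_0$-pure cells has at least $Gk^{2J}$ cells.*

**Proof:** We use a random descent, as in the Prover–Delayer argument of [13]. Each split in the tree fixes one digit. If this digit is a flag $x_i[q_j]$, choose the value $0$ when $x_{3-i}[q_j]$ has not yet been fixed, and the value $1$ otherwise. At every other split toss a fair coin.

Let $I$ be a leaf reached in this way. Some $\tau$ is consistent with the flags fixed on $I$. If none of the digits $x_{\tau_j}[s_j]$ were fixed on $I$, both values of $v$ would have positive probability there, contrary to purity. So for some $j$ and $i=\tau_j$ we have $\ell_i(I)\ge s_j$ and $x_i[q_j]=1$ on $I$. By the rule for flags, $\ell_{3-i}(I)\ge q_j$.

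The number of tosses on the way to $I$ is therefore at least

$$(s_j-J)+(q_j-j)=2aJ+g.$$

Each leaf is thus reached with probability at most $(Gk^{2J})^{-1}$. □

A *terminal cell of type $\tau$* has level $q_J$ in directions 1 and 2, level $0$ in the others, and flags as in (4.14). There are $k^{2J}$ terminal cells of each type, and all terminal cells are pairwise disjoint. Let $T(x)$ be the sum of the $2t$ test digits. For a set $\mathcal H$ of terminal cells define

$$d\rho_{\mathcal H}:=\Big(1+(-1)^{f+T}\sum_{Q\in\mathcal H}\chi_Q\Big)\,d\rho_0. \tag{4.16}$$

**Lemma 4.10** *If a cell $I$ is not contained in a member of $\mathcal H$, its moments (2.1) are the same for $\rho_{\mathcal H}$ and $\rho_0$. In particular, $\rho_{\mathcal H}$ is a probability measure.*

**Proof:** Suppose that $Q\in\mathcal H$ meets $I$. Then $\ell_i(I)<q_J$ for some $i\in\{1,2\}$. Neither $f$ nor $\chi_{I\cap Q}$ depends on the test digits of $x_i$. Under $\rho_0$ these are fair bits, independent of all other digits. With the other digits fixed, $x^\nu$ is a polynomial of degree at most $2K<t$ in these $t$ bits. Each of its monomials omits one of them, and so has mean zero against $(-1)^T$ (Prouhet's identity). Hence $\int_{I\cap Q}x^\nu f^q(-1)^{f+T}d\rho_0=0$. □

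**Lemma 4.11** *Suppose that, for some $\tau$, at most $M$ terminal cells of type $\tau$ lie outside $\mathcal H$. Then $X$ has an admissible partition into at most*

$$(3+4^t)k^{2J}+GM \tag{4.17}$$

*cells that are pure for $\rho_{\mathcal H}$.*

**Proof:** Since $\rho_{\mathcal H}\le2\rho_0$, purity for $\rho_0$ implies purity for $\rho_{\mathcal H}$. We start with $X$. At the beginning of stage $j$ there are $k^{2(j-1)}$ active cells, of level $q_{j-1}$ in directions 1 and 2. Put $i:=3-\tau_j$, and refine each active cell in direction $i$ to level $q_j$. This gives $k$ strips with $x_i[q_j]=1$ and $k$ strips with $x_i[q_j]=0$.

A strip of the first kind is finished by splits in direction $i$ alone. Refine it to level $q_J$. On each resulting cell, let $j'\ge j$ be the largest index with $x_i[q_{j'}]=1$, and continue to level $s_{j'}$. The cells obtained are pure by (4.15). Since $k\geq4$, their number is at most

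$$\sum_{j'=j}^Jk^{J-j}\,2^{j'-j}\,Gk^{J-j'}\le2Gk^{2(J-j)}.$$

A strip of the second kind is refined in direction $\tau_j$ to level $q_j$. This gives $k$ null cells and $k$ active cells for the next stage.

Stage $j$ thus produces at most $2Gk^{2J-1}+k^{2j}$ pure cells. By (4.13), the total over all stages is at most $3k^{2J}$.

The active cells that remain are the terminal cells of type $\tau$. On those in $\mathcal H$ we have $f\equiv T\pmod2$ almost everywhere for $\rho_{\mathcal H}$, so fixing the test digits gives $4^t$ pure cells. Each of the others is cut into $G$ pure cells by refining direction $\tau_J$ to level $s_J$. □

**Proof of Theorem 4.8:** Take $\rho_X=\rho_0$. By Lemma 4.9, each of the finitely many admissible partitions with fewer than $Gk^{2J}$ cells has positive error. Choose $\theta>0$ so that all these errors exceed $C\theta$. Lemma 4.11 with $\mathcal H=\emptyset$ then gives

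$$Gk^{2J}\le N(\theta)\le2Gk^{2J}, \tag{4.18}$$

so that $\log N(\theta)\sim L$. On this input a $C$-near-best algorithm must return at least $Gk^{2J}$ cells.

Suppose that it does so after at most $2^Jk^{2J}/G$ evaluations. Let $\mathcal H$ consist of the terminal cells that contain no evaluated cell. By Lemma 4.10, the algorithm receives the same answers for $(f,\rho_{\mathcal H},\theta)$, and so returns the same partition.

For one of the $2^J$ types, at most $k^{2J}/G$ terminal cells lie outside $\mathcal H$. By Lemma 4.11 and (4.13), the benchmark (2.2) for $\rho_{\mathcal H}$ is at most

$$(4+4^t)k^{2J}<Gk^{2J}/C.$$

This contradicts (2.3).

In view of (4.18), the number of evaluations therefore exceeds $2^{J-2g-1}N(\theta)\ge2^{J/2}N(\theta)$. Since $a\lesssim\log(CL)$, we obtain (4.12). The function $f$ was the same throughout. □

**Proof of Theorem 2.1:** The lower bound is Theorem 4.8. For $C\le L$ the upper bound is Theorem 4.4. For $C>L$ apply Corollary 4.3 with $b=\lfloor(\log C-2)/d\rfloor$. Then $4B\le C$, $D\lesssim L/\log C$ and $\log B\le\sqrt L\le L/\log C$, while $\log C\ge\frac12\log(CL)$. □

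**Remark 4.12** Lemmas 4.9–4.11 and the choice of $\theta$ remain valid if cells of arbitrary depth are allowed. Thus, with or without a depth limit, no deterministic near-best algorithm has cost $O(N\log^\beta N)$ for any $\beta$. Since the hard input does not depend on the algorithm, (4.12) also applies to randomized algorithms that satisfy (2.3) with probability one.

### 4.4 The Case of a Known Marginal

In § 4.3 the function was known and the measure was not. The opposite situation needs far fewer evaluations.

**Theorem 4.13** *There is a deterministic algorithm that, for all $f$, $\rho_X$ and $\theta$, uses at most $32dL(L+1)^dN(\theta)$ evaluations to construct a function $\tilde f$ with*

$$\|f-\tilde f\|^2\le9\theta. \tag{4.19}$$

*If $\rho_X$ is known, the same evaluations determine an admissible $\Lambda$ with $\#\Lambda\le N(\theta)$ and $E(\Lambda)\le49\theta$.*

**Proof:** We use multiplicative weights for fractional covering, see [12]. Starting with $n=1$, set $\kappa(I):=e_I/\theta+1/n$. Cells are selected one at a time, with repetitions allowed. Let $m(x)$ be the number of selected cells that contain $x$, and let $w(I):=\int_I2^{-m(x)}dx$.

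As long as $w(X)>2^{-2dL}$, evaluate all cells with $w(I)\ge w(X)/(2n)$ that have not been evaluated before. Then select a cell with

$$w(I)\ge\tfrac12\kappa(I)w(X). \tag{4.20}$$

Any such cell has been evaluated, because $\kappa(I)\ge1/n$. If there is none, double $n$ and start again. For $n\ge N(\theta)$, an optimal partition $\Lambda^*$ has $\sum_{I\in\Lambda^*}\kappa(I)\le2$, so one of its cells satisfies (4.20). Hence $n<2N(\theta)$ throughout.

Each selection multiplies $w(X)$ by a factor between $1/2$ and $e^{-\kappa(I)/4}$. So the process terminates, and the selected cells satisfy

$$\sum\kappa(I)\le4(2dL+1)\ln2\le9dL.$$

At termination $m\ge dL$ everywhere, since $m$ is constant on cells of volume $2^{-dL}$. Put $\tilde f:=m^{-1}\sum p_I\chi_I$, with the sum over the selected cells. By convexity,

$$\|f-\tilde f\|^2\le\frac1{dL}\sum e_I\le9\theta.$$

To count evaluations, divide a run into the $2dL$ phases in which $2^{-j-1}<w(X)\le2^{-j}$. Weights only decrease, so a cell evaluated in phase $j$ had weight at least $2^{-j}/(4n)$ when the phase began. For each of the $(L+1)^d$ choices of levels there are at most $4n$ such cells. The values of $n$ add up to less than $4N(\theta)$, which gives the stated count.

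If $\rho_X$ is known, the local errors of $\tilde f$ require no further evaluations. Take a smallest admissible $\Lambda$ on which $\tilde f$ is within $4\sqrt\theta$ of a piecewise polynomial of degree at most $K$. By (4.19), $\Lambda^*$ has this property, so $\#\Lambda\le N(\theta)$. The triangle inequality gives $E(\Lambda)^{1/2}\le7\sqrt\theta$. □

## 5 Further Questions

The last step in Theorem 4.13 is an exhaustive search. It uses no evaluations but many operations. We do not know whether, for Lebesgue measure, the total work can also be reduced to $N(\theta)$ times a power of $L$.

Theorem 4.8 does not cover randomized algorithms that may fail with small probability. Random sampling would detect the saving hidden in (4.16), so a lower bound for such algorithms would need a different construction. Moreover, our hard inputs have $\log N(\theta)\sim L$. The complexity for partitions that are very deep compared with $\log N(\theta)$ remains open.

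Finally, Theorem 4.4 applies to empirical local errors, since these satisfy (1.2). For noisy data, however, they include the variance of the noise, and a factor $1+\varepsilon$ in the total error says little about the excess risk. It would be useful to find a counterpart of (2.4) in which accuracy is measured relative to the excess risk alone.

## References

[1] Binev, P. (2018), *Tree approximation for hp-adaptivity*, SIAM J. Numer. Anal. **56**, 3346–3357.

[2] Binev, P., A. Cohen, W. Dahmen, and R. DeVore (2006), *Universal piecewise polynomial estimators for machine learning*, manuscript dated December 13, 2006.

[3] Binev, P., and R. DeVore (2004), *Fast computation in adaptive tree approximation*, Numer. Math. **97**, 193–217.

[4] Binev, P., F. Fierro, and A. Veeser, *Near-best adaptive approximation on conforming meshes*, arXiv:1912.13437.

[5] Blanc, G., J. Lange, M. Qiao, and L.-Y. Tan (2021), *Properly learning decision trees in almost polynomial time*, Proc. 62nd FOCS; arXiv:2109.00637.

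[6] Blanchard, G., C. Schäfer, Y. Rozenholc, and K.-R. Müller (2007), *Optimal dyadic decision trees*, Machine Learning **66**, 209–241.

[7] Cohen, A., and J.-M. Mirebeau, *Adaptive and anisotropic piecewise polynomial approximation*, arXiv:1101.1587.

[8] Donoho, D. L. (1997), *CART and best-ortho-basis: a connection*, Ann. Statist. **25**, 1870–1911.

[9] Ehrenfeucht, A., and D. Haussler (1989), *Learning decision trees from random examples*, Inform. and Comput. **82**, 231–246.

[10] Ibarra, O. H., and C. E. Kim (1975), *Fast approximation algorithms for the knapsack and sum of subset problems*, J. ACM **22**, 463–468.

[11] Paterson, M. S., and F. F. Yao (1992), *Optimal binary space partitions for orthogonal objects*, J. Algorithms **13**, 99–113.

[12] Plotkin, S. A., D. B. Shmoys, and É. Tardos (1995), *Fast approximation algorithms for fractional packing and covering problems*, Math. Oper. Res. **20**, 257–301.

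[13] Pudlák, P., and R. Impagliazzo (2000), *A lower bound for DLL algorithms for k-SAT*, Proc. 11th SODA, 128–136.
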